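# Representation learning in infinite networks with bottlenecks: an exact high-dimensional limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aitchison (2020) proposed infinite networks with finite bottlenecks as a model of Bayesian representation learning, and analysed the linear case. We solve the nonlinear model, at any fixed depth $L$, in a high-dimensional regime. Inputs are Gaussian in dimension $d\to\infty$, and the target depends on finitely many directions. Activations are smooth and nondegenerate, and are standardised below the top layer. The data follow the white-noise model, or a regression model whose noise variance diverges arbitrarily slowly. With bottleneck widths $N_\ell$, the degree-$k$ part of the target ($k\ge2$) is learned at an effective sample size of order $(dN_1\cdots N_L)^{k/(Lk+1)}$. This requires that the scale dominate $d$ and the widths, and not be comparable to a monomial in them. At this scale we obtain exact limits for the evidence, the locally averaged learning curve, the learned coefficients, and the block of each hidden kernel along the target directions. One finite-dimensional problem determines all of them: a linear network with a polynomial readout, fitted with weight decay. The rescaled kernel blocks form a geometric progression through the layers. For a single target direction, learning is a first-order transition, at which the learned fraction of the degree-$k$ signal jumps from $0$ to $1-1/(Lk)$.

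---

An infinitely wide Bayesian network is a Gaussian process whose kernel is fixed before any data are seen (Lee et al., 2018; Matthews et al., 2018). Aitchison (2020) argued that this explains why such networks underperform finite ones. He proposed restoring the missing flexibility by placing finite linear bottlenecks between infinite nonlinear layers. For linear activations, he found that the learned kernels follow a geometric path from the input kernel towards the output kernel.

The question behind that model concerns nonlinear networks: which representation does the posterior learn, and how much does it improve prediction? Linear networks cannot settle this, because they compute linear functions whatever their representation. Expansions around infinite width do not settle it either, because they describe small changes to the predictions.

We answer the question for targets that depend on a few directions of a high-dimensional Gaussian input, under the conditions on activations, widths and noise in Section 2. In this setting an infinite network needs about $d^k$ samples to learn a component of degree $k$ (Ghorbani et al., 2021). The bottleneck networks we study learn it at an effective sample size $o(d^k)$.

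We start with a toy calculation that exposes the mechanism. We then take the prior view, and compute the exact exponential cost of producing given hidden kernels and output coefficients. Next we take the posterior view, and show that Bayesian inference minimises this cost plus the squared error. We solve the resulting problem in closed form for single-index targets and for scalar quadratic components. The solution quantifies the harm done by width and the benefit of sharing a representation between tasks. All proofs are in the appendices.

## 1. Toy example

Take one bottleneck of width $N$, followed by an infinite layer with activation $\psi$. Let the target be $((u\cdot x)^2-1)/\sqrt2$ for a unit vector $u$. Let $P$ be the number of examples divided by the noise variance. The argument in this section is heuristic, and its conclusion is a special case of Corollary 3.

Under the prior, the bottleneck kernel gives the feature $u\cdot x$ a variance of about $1/d$. Raising this to $\theta\gg1/d$ costs $Nd\theta/2$ in log-probability. The nonlinearity then gives the target a variance $\psi_2^2\theta^2$, where $\psi_2$ is the Gaussian average of $\psi''$. If the output contains $t$ times the target, the negative log-posterior is roughly

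$$
\frac{Nd\,\theta}{2}+\frac{t^2}{2\psi_2^2\theta^2}+\frac P2(1-t)^2. \tag{1}
$$

For $P<(2Nd/|\psi_2|)^{2/3}$, the minimum is at $\theta=t=0$. At that value of $P$ the minimiser jumps to $t=1/2$, and the error falls from $1$ to $1/4$. A wider bottleneck delays the jump.

This calculation considers only one way of fitting the data. A deep nonlinear network has many others. It can change the norms of its activations, build nonlinear features in early layers, or fit the noise with hidden units. Most of our work goes into showing that none of these is cheaper.

## 2. Infinite networks with finite bottlenecks in high dimension

Inputs have law $\gamma=\mathcal N(0,I_d)$, and $\zeta$ denotes a standard normal variable. Starting from $h_0(x)=x/\sqrt d$, the network computes, for $\ell=1,\dots,L$,

$$
a_\ell(x)=N_\ell^{-1/2}\,W_\ell h_{\ell-1}(x),\qquad h_\ell(x)=\phi_\ell\big(m\cdot a_\ell(x)\big),\qquad f(x)=W_{L+1}h_L(x). \tag{2}
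$$

The bottleneck is $a_\ell(x)\in\mathbb R^{N_\ell}$. The infinite layer $h_\ell(x)$ is a function of the weight vector $m\sim\mathcal N(0,I_{N_\ell})$, and belongs to the corresponding $L^2$ space $H_\ell$. The output lies in $\mathbb R^Y$.

Under the prior $\Pi$, the rows of all the $W_\ell$ are independent standard Gaussian (isonormal) functionals. The hidden kernels are $K_\ell(x,x')=a_\ell(x)\cdot a_\ell(x')$. This is the model of Aitchison (2020). We use $\phi_\ell=\phi$ for $\ell<L$, and $\phi_L=\psi$.

The target is $f^*(x)=g(z)$, where $z=U^{\top}x\in\mathbb R^r$, the matrix $U$ has orthonormal columns, and $g$ is square-integrable under the Gaussian law. We fix $g$, $r$, $Y$, $L$, the activations and a degree $k\ge2$. All limits are taken as $d\to\infty$, with the widths depending on $d$.

**(A1)** The activations are smooth, and each derivative of positive order is bounded. They satisfy

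$$
\mathbb E\phi(\zeta)=0,\quad \mathbb E\phi(\zeta)^2=1,\quad \mu:=\mathbb E\phi'(\zeta)\ne0,\quad \psi_j:=\mathbb E\psi^{(j)}(\zeta)\neq0\ \ (0\le j\le k).
$$

For example, $\phi$ can be a standardised tanh, softplus or GELU, and $\psi$ can be a generic translate of one of these. Define the scales

$$
P_*=\left(\frac{(dN_1\cdots N_L)^k}{\psi_k^2\,\mu^{2k(L-1)}}\right)^{1/(Lk+1)},\qquad 
\theta_\ell=\frac{\mu^{2(\ell-1)}}{d}\prod_{i\le\ell}\frac{P_*}{N_i}. \tag{3}
$$

They satisfy $\psi_k^2P_*\theta_L^k=1$.

**(A2)** $P_*/d\to\infty$, and $P_*/N_\ell\to\infty$ for every $\ell$.

**(A3)** $|\log(P_*/D)|\to\infty$ for every fixed monomial $D=d^{i_0}N_1^{i_1}\cdots N_L^{i_L}$.

For equal widths $N\asymp d^\nu$, (A2) says that $1-\frac{k-1}{Lk}<\nu<k$, and (A3) removes finitely many values of $\nu$. The case $N\asymp d$ is always allowed. We use (A3) only for the posterior, where it prevents a block of the kernel's spectrum from lying at the noise level.

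We track the output through its Hermite coefficients, and each hidden kernel through its block on the linear functions of $z$:

$$
T_j(f)=\frac{\mathbb E_x[\mathrm{He}_j(z)\otimes f(x)]}{\sqrt{j!}},\qquad 
\Sigma_\ell=\frac{\mathbb E_{x,x'}[K_\ell(x,x')\,zz'^{\top}]}{\theta_\ell}. \tag{4}
$$

Here $\mathrm{He}_j$ is the $j$th Hermite tensor. Thus $T_j(f)$ consists of one symmetric tensor per output, and $|T_j(f)|$ is the $L^2$ norm of the degree-$j$ part of $\mathbb E[f\mid z]$. Write $\Sigma=(\Sigma_1,\dots,\Sigma_L)$. Under the prior $\Sigma\to0$, so a nonzero limit means that the representation has changed.

### 2.1 Observations

We consider two observation models with effective sample size $P$. In both, inference uses the correct likelihood.

- **White noise.** We observe $f^*+P^{-1/2}\xi$, where $\xi$ is white noise on $L^2(\gamma;\mathbb R^Y)$.
- **Regression.** We observe $n$ independent pairs with $x_i\sim\gamma$ and $y_i\sim\mathcal N(f^*(x_i),\sigma^2I)$. Here $P=n/\sigma^2$, and $\sigma\to\infty$ at any rate.

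The evidence $Z$ is the marginal likelihood divided by the likelihood of $f^*$.

We write $\mathcal R_d(\alpha)$ for the test error at $P=\alpha P_*$. In the white-noise model, it is the expected squared $L^2$ error of the posterior mean. In regression, it is $2\sigma^2$ times the expected excess log-loss of the posterior predictive distribution after $\lfloor\alpha\sigma^2P_*\rfloor$ examples.

## 3. The prior view on kernel learning

The cost of a representation is measured by a much smaller network. Take $r\times r$ matrices $A_1,\dots,A_L$, and let $V$ consist of one symmetric $k$-tensor per output. Put $\bar A_\ell=A_\ell\cdots A_1$ and

$$
S_\ell=\bar A_\ell^{\top}\bar A_\ell,\qquad T=(\bar A_L^{\top})^{\otimes k}V. \tag{5}
$$

Let $I(S,T)$ be the minimum of $\frac12\big(\sum_\ell|A_\ell|^2+|V|^2\big)$ subject to (5), using Frobenius norms. It is $+\infty$ if (5) has no solution. This function is lower semicontinuous and has compact sublevel sets. Minimising one layer at a time gives

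$$
I(S,T)=\frac12\sum_{\ell=1}^L\operatorname{Tr}\big(S_{\ell-1}^{+}S_\ell\big)+\frac12\big\langle T,(S_L^{+})^{\otimes k}T\big\rangle,\qquad S_0=I_r. \tag{6}
$$

Here $+$ denotes the pseudoinverse. The value is finite exactly when the $S_\ell$ are positive semidefinite with decreasing ranges and $T$ is supported on the range of $S_L$.

**Theorem 1.** *Assume (A1) and (A2). For all $S$ and all coefficient tensors $t_0,\dots,t_k$,*

$$
\lim_{\delta\downarrow0}\ \lim_{d\to\infty}\ \frac1{P_*}\log\Pi\Big(|\Sigma-S|<\delta,\ \max_{j\le k}|T_j(f)-t_j|<\delta\Big)=-I(S,t_k),
$$

*where the inner limit may be read as either $\limsup$ or $\liminf$. For $j>k$ and $\delta>0$, $P_*^{-1}\log\Pi(|T_j(f)|>\delta)\to-\infty$.*

At this scale, degrees below $k$ are free and degrees above $k$ are out of reach. The activations enter only through the constant in $P_*$.

The first term of (6) has the form of Aitchison's MAP objective for linear networks. His sampling objective also contains log-determinants weighted by the widths. No such terms survive here, because $N_\ell=o(P_*)$.

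The network does not become linear in this limit. Every infinite layer applies its full nonlinearity to preactivations of unit size. The proof shows that the derivatives along $U$, averaged over the input, obey a linear recursion. The remainder is spread over so many directions that later layers cannot amplify it enough to matter, even on events of probability $e^{-CP_*}$.

## 4. The posterior view on kernel learning

Put $T_*=T_k(f^*)$, and define

$$
\operatorname{err}(T)=|T-T_*|^2+\sum_{j>k}|T_j(f^*)|^2,\qquad 
\mathcal L_\alpha(S,T)=I(S,T)+\frac\alpha2\operatorname{err}(T). \tag{7}
$$

Let $\Phi(\alpha)=\min\mathcal L_\alpha$. This function is concave, and $\operatorname{err}(T)/2$ is a supergradient for any minimiser $(S,T)$. So for all but countably many $\alpha$, every minimiser has the same error $\mathcal R(\alpha)=2\Phi'(\alpha)$.

**Theorem 2.** *Assume (A1)–(A3), and take either observation model. In (a) and (b), let $P/P_*\to\alpha\in(0,\infty)$.*

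*(a) Evidence: $-P_*^{-1}\log Z\to\Phi(\alpha)$ in $L^1$.*

*(b) Posterior: for every $\delta>0$, the posterior probability that $(\Sigma,T_k(f))$ is within $\delta$ of a minimiser of $\mathcal L_\alpha$ tends to one in probability. In the same sense, $T_j(f)\to0$ for each $j>k$. In the white-noise model, also $T_j(f)\to T_j(f^*)$ for each $j<k$.*

*(c) Learning curve: for $0\le\alpha_1<\alpha_2<\infty$,*
$$\int_{\alpha_1}^{\alpha_2}\mathcal R_d(\alpha)\,d\alpha\ \longrightarrow\ \int_{\alpha_1}^{\alpha_2}\mathcal R(\alpha)\,d\alpha .$$

*(d) Representations: every minimiser satisfies $S_\ell=S_L^{\ell/L}$.*

Part (d) is the geometric interpolation found by Aitchison (2020), now for the rescaled kernel blocks of a nonlinear network under its exact posterior. For a fixed dataset, his calculation predicts that the interpolation disappears when the width greatly exceeds the number of outputs. It persists here, even with one output, because the dataset grows faster than the widths.

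Theorem 2 also gives the effect of width. Multiplying one width by $c>1$ at fixed $P$ divides $\alpha$ by $c^{k/(Lk+1)}$. By concavity, $\mathcal R(\alpha)$ and $\Phi(\alpha)/\alpha$ are nonincreasing. Within this regime, widening therefore never improves the limiting error or evidence.

**Corollary 3.** *The minimisers in Theorem 2 have the following closed forms.*

*(a) Let $r=1$ and $t_*=|T_*|>0$. Define*

$$
\alpha(\chi)=(kt_*^2)^{-\frac{Lk}{Lk+1}}\ \frac{\chi^{-\frac{Lk-1}{Lk+1}}}{1-\chi},\qquad \chi_c=1-\frac1{Lk},\qquad\alpha_c=\alpha(\chi_c). \tag{8}
$$

*For $\alpha<\alpha_c$, the unique minimiser is $S=0$, $T=0$. For $\alpha>\alpha_c$, it is*

$$T=\chi T_*,\qquad S_\ell=(k\chi^2t_*^2)^{\ell/(Lk+1)},$$

*where $\chi$ is the unique solution of $\alpha(\chi)=\alpha$ in $(\chi_c,1)$.*

*(b) Let $k=2$ and $Y=1$, with $r$ arbitrary. Away from the finitely many thresholds, $T$ is obtained by applying the rule in (a) to each eigenvalue of the matrix $T_*$. Moreover, $S_\ell=(2T^2)^{\ell/(2L+1)}$.*

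At the transition in (a), the degree-$k$ error falls by a factor of exactly $(Lk)^2$. This factor does not depend on the widths, the activations or the size of the signal. In (b), the directions enter the representation through a sequence of jumps, in decreasing order of absolute eigenvalue.

The number $t_*^2$ is a sum over outputs, which gives an exact account of transfer between tasks that share a direction. A task too weak to be learned alone is learned once the combined signal crosses the threshold.

The same formula separates convolutional from locally connected networks. In the white-noise model, take $Y$ independent patches, each with its own output and readout and with the same single-index target. Sharing the hidden weights across patches gives our model with $Y$ outputs. Not sharing them gives $Y$ independent one-output problems. The two architectures have the same infinite-width limit, but by (8), sharing divides the critical sample size by $Y^{Lk/(Lk+1)}$.

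## 5. Related work

Agrawal et al. (2020) independently introduced networks with bottlenecks and proved their convergence to deep Gaussian processes. Pleiss & Cunningham (2021) showed that such processes collapse to shallow ones as they widen, and gave evidence that width harms the fit. Yang et al. (2023) obtained an objective over hidden kernels by scaling the number of outputs with the width, at fixed data. Linear networks have been solved in much greater detail since Aitchison's paper (Li & Sompolinsky, 2021; Hanin & Zlokapa, 2023), and Hanin & Jiang (2026) treat shaped, weakly nonlinear networks.

The closest rigorous results are large deviation principles for wide networks (Andreis et al., 2026; Macci et al., 2026). In particular, Papagiannouli et al. (2026) derive a joint variational problem for predictors and kernels. Those limits keep the input dimension fixed, and outputs are rescaled with the width. Here the dimension and the data grow, the prior keeps its standard scaling, and the limit determines the generalisation error.

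Our mechanism has precedents in physics. Seroussi et al. (2023) developed a theory of adapted kernels. Rubin et al. (2025) gave heuristic rules for the cost of amplifying a feature and for the resulting growth of its powers, and the balance in (1) is of that kind. First-order transitions were predicted for shallow networks by Rubin et al. (2024) and Baglioni et al. (2026). We prove an exact limit for deep networks with bottlenecks, without an ansatz for the posterior.

Several ingredients are classical. We control posterior mass with tests, as in Ghosal et al. (2000), and pass from evidence to error as in Verdú (2010). Appendix C uses the balancing of linear layers (Arora et al., 2018) and $\ell^q$ thresholding (Marjanovic & Solo, 2012).

## 6. Conclusions

Under (A1)–(A3) and our two observation models, the posterior of a deep nonlinear network with bottlenecks is governed by a small regularised linear network with a polynomial readout. This identifies the learned representation and its effect on prediction.

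The proofs do not cover ReLU, uncentred hidden activations, a fixed noise variance, or the widths excluded by (A3). They concern the exact posterior and do not address the time needed to sample from it. Networks with finite nonlinear layers can also specialise individual units, and may have a different limit.

## A. Kernel learning: prior viewpoint

Changing the sign of an activation does not affect the law of the kernels or the output, so assume $\mu,\psi_k>0$. Put $\Lambda_\ell=P_*/N_\ell$, $\theta_0=1/d$ and $\theta=\theta_L$. By (3) and (A2),

$$
\Lambda_\ell\to\infty,\qquad\theta_\ell\asymp\Lambda_\ell\theta_{\ell-1},\qquad N_\ell^{-1}=o(\theta_\ell),\qquad\theta_\ell\to0. \tag{9}
$$

We write $|\cdot|$ for Euclidean, Hilbert and Hilbert–Schmidt norms, and $\|\cdot\|$ for the $L^2(\gamma)$ norm. The full derivative in $x$ is $\nabla$, and the derivative along the columns of $U$ is $\partial$. We use smooth versions of the Gaussian processes in (2), so derivatives and averages in $x$ commute with $W_\ell$. Gaussian integration by parts gives

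$$T_j(f)=\mathbb E_x\partial^jf/\sqrt{j!},\qquad \Sigma_\ell=J_\ell^{\top}J_\ell/\theta_\ell,\qquad\text{where } J_\ell=\mathbb E_x\partial a_\ell .$$

Constants never depend on $d$. We use three notions of size.

- $X=O_e(c)$ means that for every $M$ there is a $C$ with $\Pi(|X|>Cc)\le e^{-MP_*}$ for large $d$.
- $X=o_e(c)$ means that the same holds for every $M$ and every $C>0$.
- For $X$ depending also on $x$, $X\lesssim c$ means that for every $b\ge1$, its norm in $L^{bP_*}(\Pi\otimes\gamma)$ is at most $C_bc$.

All three respect sums and products. By Jensen's and Markov's inequalities, $X\lesssim c$ implies that each fixed $L^q(\gamma)$ norm of $X$ is $O_e(c)$.

Let $W$ have $N$ standard Gaussian rows, and let $Q$ be a fixed Hilbert–Schmidt operator. The Chevet–Gordon bound and Gaussian concentration give, with probability at least $1-3e^{-t^2/2}$,

$$
\|WQ\|_{\rm op}\le(\sqrt N+t)\|Q\|_{\rm op}+|Q|,\qquad \big||WQ|-\sqrt N|Q|\big|\le(t+1)\|Q\|_{\rm op}. \tag{10}
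$$

We apply (10) conditionally on the earlier layers. In both its tail and moment forms, $t$ is of order $\sqrt{P_*}$.

### A.1 Derivatives, norms and overlaps

**Lemma 4.** *For every $j\ge1$,*
$$|\partial^ja_\ell|\lesssim\Lambda_\ell^{1/2}\theta_{\ell-1}^{j/2},\qquad|\partial^jh_\ell|\lesssim\theta_\ell^{j/2},\qquad|\partial^jf|\lesssim(P_*\theta^j)^{1/2}.$$
*Both $\nabla a_\ell$ and $\nabla h_\ell$ have operator norm $\lesssim\theta_\ell^{1/2}$ and Hilbert–Schmidt norm $\lesssim1$.*

*Proof.* The claims about $h_0$ are immediate. Assume them for $h_{\ell-1}$. Then (10) gives the bound on $\partial^ja_\ell$, which is $\lesssim\theta_\ell^{j/2}$. The chain rule gives

$$
\partial^jh_\ell=\sum_{\pi}\phi_\ell^{(|\pi|)}(m\cdot a_\ell)\bigotimes_{B\in\pi}\big(m\cdot\partial^{|B|}a_\ell\big), \tag{11}
$$

where $\pi$ ranges over the partitions of $\{1,\dots,j\}$. By Hölder's inequality in $m$, each term has norm at most $C\prod_B|\partial^{|B|}a_\ell|\lesssim\theta_\ell^{j/2}$. Next, (9) and (10) give

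$$\|\nabla a_\ell\|_{\rm op}\lesssim(\Lambda_\ell\theta_{\ell-1})^{1/2}+N_\ell^{-1/2}\lesssim\theta_\ell^{1/2},\qquad |\nabla a_\ell|\lesssim1+(\Lambda_\ell\theta_{\ell-1})^{1/2}\lesssim1 .$$

These bounds pass to $h_\ell$, because $a\mapsto\phi_\ell(m\cdot a)$ is Lipschitz into $H_\ell$. A final use of (10) bounds $\partial^jf$. ∎

**Lemma 5.** *Let $\varepsilon_\ell^2=\|\mathbb E_xa_\ell a_\ell^{\top}\|_{\rm op}+\mathbb E_x(|a_\ell|-1)^2$. For every Lipschitz function $F$,*

$$
\big|\mathbb E_xF(m\cdot a_\ell(x))-\mathbb EF(\zeta)\big|_{H_\ell}\le C_F\,\varepsilon_\ell. \tag{12}
$$

*Moreover, $\varepsilon_\ell=O_e(\theta_\ell^{1/2})$.*

*Proof.* Let $\hat a=a_\ell/|a_\ell|$, choosing any unit vector where $a_\ell=0$. Replacing $a_\ell$ by $\hat a$ changes the left side of (12) by at most $C\varepsilon_\ell$. The matrix $\Gamma=\mathbb E_x\hat a\hat a^{\top}$ has trace one and operator norm at most $2\varepsilon_\ell^2$.

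Let $F_j$ be the orthonormal Hermite coefficients of $F$. After the replacement, the square of the left side is

$$\sum_{j\ge1}F_j^2\,\mathbb E_{x,x'}\big(\hat a(x)\cdot\hat a(x')\big)^j\le C\big(|\mathbb E_x\hat a|^2+\operatorname{Tr}\Gamma^2\big)\le2C\|\Gamma\|_{\rm op}.$$

This proves (12).

Now let $\mathcal C_\ell=\mathbb E_x[h_\ell\otimes h_\ell]$. We use the induction hypothesis

$$
\|\mathcal C_{\ell-1}\|_{\rm op}=O_e(\theta_{\ell-1}),\qquad(\operatorname{Tr}\mathcal C_{\ell-1})^{1/2}=1+O_e(\theta_{\ell-1}^{1/2}), \tag{13}
$$

which holds for $\mathcal C_0=I/d$. Applying (10) to $Q=\mathcal C_{\ell-1}^{1/2}$ gives $\|\mathbb E_xa_\ell a_\ell^{\top}\|_{\rm op}=O_e(\theta_\ell)$ and $\|a_\ell\|=1+O_e(\theta_\ell^{1/2})$. The Gaussian Poincaré inequality and Lemma 4 give $\operatorname{Var}_x|a_\ell|=O_e(\theta_\ell)$. Hence $\varepsilon_\ell=O_e(\theta_\ell^{1/2})$.

It remains to advance (13) when $\ell<L$. By the Poincaré inequality, the covariance of $h_\ell$ has operator norm at most $\mathbb E_x\|\nabla h_\ell\|_{\rm op}^2=O_e(\theta_\ell)$. Since $\mathbb E\phi(\zeta)=0$, (12) gives $|\mathbb E_xh_\ell|\le C\varepsilon_\ell$. Since $\mathbb E\phi(\zeta)^2=1$, we also have $\big||h_\ell|-1\big|\le C\big||a_\ell|-1\big|$. These three bounds give (13) for $\mathcal C_\ell$. ∎

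**Lemma 6.** *We have $\|\partial a_\ell-J_\ell\|=o_e(\theta_\ell^{1/2})$. For every $j\ge0$,*

$$
\mathbb E_x\partial^jh_\ell=\mathbb E\phi_\ell^{(j)}(\zeta)\,(J_\ell^{\top}m)^{\otimes j}+o_e(\theta_\ell^{j/2}). \tag{14}
$$

*Proof.* The first claim is trivial for $\ell=1$, because $a_1$ is linear. Assume it for some $\ell<L$, and fix a column $u$ of $U$. Let $Q$ be the square root of the covariance of $\partial_uh_\ell(x)$ over $x$. Lemma 4 gives $|Q|=O_e(\theta_\ell^{1/2})$.

The operator norm of $Q$ is of smaller order. Up to an $L^2(\gamma)$ error $o_e(\theta_\ell^{1/2})$, the map $\partial_uh_\ell$ equals

$$x\mapsto\phi'(m\cdot a_\ell(x))\,(m\cdot\mathbb E_x\partial_ua_\ell).$$

The derivative of this map has operator norm at most $C\|\nabla a_\ell(x)\|_{\rm op}|J_\ell|$. By the Poincaré inequality, its covariance has operator norm $O_e(\theta_\ell^2)$. So $\|Q\|_{\rm op}=o_e(\theta_\ell^{1/2})$. Now (10) yields

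$$\|\partial_ua_{\ell+1}-\mathbb E_x\partial_ua_{\ell+1}\|\le|Q|+O_e(\Lambda_{\ell+1}^{1/2})\|Q\|_{\rm op}=o_e(\theta_{\ell+1}^{1/2}),$$

which completes the induction.

For $j=0$, (14) follows from Lemma 5. For $j\ge1$, use (11). A derivative of $a_\ell$ of order $i\ge2$ is $\lesssim\theta_\ell^{i/2}\Lambda_\ell^{-(i-1)/2}$, so only the partition into singletons contributes at leading order. In that term, the first claim and the Cauchy–Schwarz inequality let us replace $\partial a_\ell$ by $J_\ell$.

Finally, $\mathbb E_x\phi_\ell^{(j)}(m\cdot a_\ell)-\mathbb E\phi_\ell^{(j)}(\zeta)$ is bounded and, by Lemma 5, is $o_e(1)$ in $L^2(dm)$. It is therefore $o_e(1)$ in $L^4(dm)$. Hölder's inequality gives (14). ∎

### A.2 Reduction to a linear network

**Proposition 7.** *There are functions $(\Sigma^\circ,T^\circ)$ of the weights such that, for every $c\ge0$,*

$$\Pi\big(I(\Sigma^\circ,T^\circ)\ge c\big)\le e^{-cP_*+o(P_*)}. \tag{15}$$

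*They satisfy $\Sigma-\Sigma^\circ=o_e(1)$ and*

$$
|T_k(f)-T^\circ|\le o_e(1)+O_e(1)\sum_{j<k}\frac{|T_j(f)|}{(P_*\theta^j)^{1/2}}. \tag{16}
$$

*Proof.* Define

$$\hat J_1=P_*^{-1/2}W_1U,\qquad \hat J_{\ell+1}=P_*^{-1/2}W_{\ell+1}[m^{\top}\hat J_\ell],\qquad\Sigma_\ell^\circ=\hat J_\ell^{\top}\hat J_\ell .$$

By (10), each $W_\ell$ multiplies the norm of a vector determined by earlier layers by $O_e(\sqrt{P_*})$. So $\hat J_\ell=O_e(1)$. Induction using (14) with $j=1$ gives $J_\ell/\sqrt{\theta_\ell}=\hat J_\ell+o_e(1)$, and hence $\Sigma-\Sigma^\circ=o_e(1)$. Applying the readout to (14) gives

$$
\frac{\sqrt{j!}\,T_j(f)}{(P_*\theta^j)^{1/2}}=\psi_j\,P_*^{-1/2}W_{L+1}\big[(\hat J_L^{\top}m)^{\otimes j}\big]+o_e(1). \tag{17}
$$

Let $:\!(\hat J_L^{\top}m)^{\otimes k}\!:$ be the Wick power, that is, the projection of the tensor power onto the Hermite polynomials of degree $k$ in $m$. Set

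$$T^\circ=(k!P_*)^{-1/2}\,W_{L+1}\big[:\!(\hat J_L^{\top}m)^{\otimes k}\!:\big].$$

The Wick power is the ordinary power plus powers of orders $k-2,k-4,\dots$, with coefficients polynomial in $\Sigma^\circ_L$. Since $\psi_j\ne0$ for $j\le k$ and $\psi_k^2P_*\theta^k=1$, (17) implies (16).

Given the earlier layers, the rows of $\hat J_\ell$ are independent $\mathcal N(0,\Sigma^\circ_{\ell-1}/P_*)$ vectors, where $\Sigma^\circ_0=I_r$. Given all hidden layers, each output component of $T^\circ$ is a centred Gaussian symmetric tensor with covariance $(\Sigma_L^\circ)^{\otimes k}/P_*$. By (6), $2P_*I(\Sigma^\circ,T^\circ)$ is therefore stochastically dominated by a chi-squared variable with $r\sum_\ell N_\ell+Yr^k=o(P_*)$ degrees of freedom. This proves (15). ∎

### A.3 Attaining the cost

**Lemma 8.** *Let $A_1,\dots,A_L$ be invertible, and let $(S,T)$ be given by (5). Let $p(z)$ be a polynomial of degree at most $k$ with $T_k(p)=T$. There are deterministic shifts of $W_1,\dots,W_L$, of total squared norm $P_*\sum_\ell|A_\ell|^2$, and a deterministic readout $v$ with $|v|^2=P_*(|V|^2+o(1))$, with the following property. Under the shifted law $\rho$, we have $\Sigma\to S$ in probability and $\langle v,h_L\rangle-p(z)\to0$ in $L^2(\rho\otimes\gamma)$.*

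*Proof.* An underline denotes the first $r$ coordinates of a vector. Write $W_\ell^0$ for the unshifted weights. Add $\sqrt{P_*}A_1U^{\top}$ to the first $r$ rows of $W_1^0$. For $2\le\ell\le L$, add the map $h\mapsto\sqrt{P_*}A_\ell\,\mathbb E_m[\underline m\,h(m)]$ to the first $r$ rows of $W_\ell^0$. These shifts have the stated norm.

Integration by parts gives

$$
\mathbb E_m\big[\mathrm{He}_j(\underline m)\,\phi_\ell(m\cdot a)\big]=\underline a^{\otimes j}\,\mathbb E\phi_\ell^{(j)}(|a|\zeta). \tag{18}
$$

We claim that, in every fixed $L^q(\rho\otimes\gamma)$,

$$
|a_\ell|\to1,\qquad\underline a_\ell/\sqrt{\theta_\ell}-\bar A_\ell z\to0. \tag{19}
$$

Suppose this holds for the earlier layers. Then $|h_{\ell-1}|\to1$, so the term $N_\ell^{-1/2}W^0_\ell h_{\ell-1}$ has norm tending to one. Its first $r$ coordinates have size $N_\ell^{-1/2}=o(\theta_\ell^{1/2})$. The shift contributes $\sqrt{\theta_\ell}(\bar A_\ell z+o(1))$ to those coordinates, directly for $\ell=1$ and by (18) otherwise. This proves (19).

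Since $\bar A_L$ is invertible, we can write $p(z)=\sum_{j\le k}\langle V_j,(\bar A_Lz)^{\otimes j}\rangle/\sqrt{j!}$, with symmetric $V_j$ and $V_k=V$. Take

$$v=\sum_{j\le k}\frac{\langle V_j,\mathrm{He}_j(\underline m)\rangle}{\psi_j\,\theta^{j/2}\sqrt{j!}} .$$

Then $|v|^2=\sum_j|V_j|^2/(\psi_j^2\theta^j)=P_*(|V|^2+o(1))$. Equations (18) and (19) give $\langle v,h_L\rangle-p\to0$.

Because $\mathrm{KL}(\rho\|\Pi)=O(P_*)$, any function of the hidden weights that is $o_e(1)$ tends to zero in $\rho$-probability. Under $\rho$, the unshifted weights contribute terms of size $\Lambda_\ell^{-1/2}$ to the recursion for $\hat J_\ell$. Thus $\hat J_\ell$ approaches $\bar A_\ell$ padded with zero rows, and $\Sigma\to S$. ∎

*Proof of Theorem 1.* For $j<k$ we have $P_*\theta^j\to\infty$. On the event in the theorem, Proposition 7 therefore puts $(\Sigma^\circ,T^\circ)$ within $3\delta$ of $(S,t_k)$, outside a set of probability $e^{-MP_*}$ with $M$ arbitrary. The upper bound follows from (15) and lower semicontinuity. The statement for $j>k$ follows from Lemma 4, since then $P_*\theta^j\to0$.

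For the lower bound, suppose $I(S,t_k)<\infty$. Choose $(A,V)$ arbitrarily close to a minimiser in its definition, with every $A_\ell$ invertible. Apply Lemma 8 with $T_j(p)=t_j$ for $j<k$, and shift the readout by $v$. Then $f=\langle v,h_L\rangle+W^0_{L+1}h_L$.

The coefficients of degrees $1,\dots,k$ of the second term tend to zero in probability, because $\mathbb E_x\partial^jh_L=o_e(1)$. Its constant coefficient is conditionally a centred Gaussian, with variance bounded in probability. So under the shifted law, the event has probability bounded away from zero.

By the Cameron–Martin formula, the log-density of $\Pi$ relative to the shifted law is $-\frac12P_*(\sum_\ell|A_\ell|^2+|V|^2)+o(P_*)$ with probability tending to one. This gives the lower bound. ∎

## B. Kernel learning: posterior viewpoint

Throughout this appendix, $P/P_*\to\alpha$. We write $\Pr_f$ and $\mathbb E_f$ for the law of the data when the true function is $f$.

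### B.1 A lower bound on the evidence

**Lemma 9.** $\limsup\,-P_*^{-1}\mathbb E_{f^*}\log Z\le\Phi(\alpha)$.

*Proof.* Given the hidden layers, define $Q$ by $Qv=\langle v,h_L(\cdot)\rangle$. It maps into $L^2(\gamma)$ in the white-noise model, and into $L^2$ of the empirical input distribution in regression.

Integrating out the readout gives a Gaussian model. Its negative log-evidence, averaged over the noise, is a relative entropy between Gaussians, equal to

$$\frac Y2\operatorname{Tr}\omega(PQQ^*)+\frac12\min_v\big(|v|^2+P|Qv-f^*|^2\big),\qquad\omega(t)=\log(1+t)-\frac t{1+t}.$$

Apply Lemma 8 with $T_j(p)=T_j(f^*)$ for $j<k$. Changing the law of the hidden layers to $\rho$ and using Jensen's inequality gives

$$-\mathbb E_{f^*}\log Z\le\frac{P_*}2\Big(\sum_\ell|A_\ell|^2+|V|^2+\alpha\operatorname{err}(T)+o(1)\Big)+\frac Y2\,\mathbb E_\rho\operatorname{Tr}\omega(PQQ^*).$$

In regression, $\mathbb E_\rho$ also averages over the inputs. Invertible matrices are dense, so it suffices to show that the last term is $o(P)$.

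Call a random Hilbert-valued map $b(x)$ *$D$-flat* if its values lie in a possibly random subspace of dimension $O(D)$ and, in every fixed $L^q(\rho\otimes\gamma\otimes\gamma)$,

$$|b(x)|=O(1),\qquad\langle b(x),b(x')\rangle=O(D^{-1/2}).$$

Bounded constant maps are $1$-flat, and $h_0$ is $d$-flat. Flatness has three closure properties.

- The tensor product of a $D$-flat map and a $D'$-flat map is $DD'$-flat, by Hölder's inequality.
- Linear maps of bounded norm preserve flatness, because $\mathbb E_{x,x'}\langle b(x),b(x')\rangle^q=|\mathbb E_xb^{\otimes q}|^2$ for even $q$.
- If $b$ is $D$-flat and depends only on earlier layers, then $N_\ell^{-1/2}W^0_\ell b$ is $\min(D,N_\ell)$-flat. Indeed, inner products change by $O(N_\ell^{-1/2})$.

We claim that for every $\epsilon$ and $q$, and all large $d$, the map $h_\ell$ is within $\epsilon$ in $L^q(\rho\otimes\gamma)$ of a sum of boundedly many flat maps. Their parameters $D$ belong to a fixed finite set of monomials.

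Assume this for $h_{\ell-1}$. It passes to $a_\ell$, since the shift contributes $o(1)$. Next, truncate the Hermite series of $\phi_\ell$ at a large fixed degree. Since $|a_\ell|\to1$ in every $L^q$, this approximates $h_\ell$ by a finite combination of the Wick powers $:\!(m\cdot a_\ell)^j\!:$. Each is a linear image of $a_\ell^{\otimes j}$, under a map of norm $\sqrt{j!}$. Approximating $a_\ell$ closely enough in a high enough $L^q$ proves the claim.

Let $u_i$ be the singular values of $\sqrt PQ$, and put $\Omega(Q)=P^{-1}\sum_i\min(u_i^4,u_i)$. Then $\operatorname{Tr}\omega(PQQ^*)\le P\,\Omega(Q)$, and

$$\Omega(Q)\le\min\Big\{|Q|^2,\ \ P|QQ^*|^2,\ \ (\operatorname{rank}Q/P)^{1/2}|Q|\Big\}.$$

The singular value inequality $s_{2i-1}(Q+Q')\le s_i(Q)+s_i(Q')$ gives $\Omega(Q+Q')\le32(\Omega(Q)+\Omega(Q'))$.

For the operator of a $D$-flat map, these bounds give

$$\mathbb E_\rho\Omega\le C\min\big\{P/D+\sigma^{-2},\ (D/P)^{1/2}\big\},$$

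where the term $\sigma^{-2}$ occurs only in regression. This tends to zero by (A3). Splitting off the approximation error first, we get $\limsup\mathbb E_\rho\Omega(Q)\le32\epsilon^2$ for every $\epsilon$. ∎

### B.2 Tests with the optimal exponent

**Lemma 10.** *Fix $\epsilon,M>0$. There are data events $\mathcal T$ with $\Pr_{f^*}(\mathcal T)\to1$, and numbers $\delta_d\to0$, such that the following holds for large $d$. Outside a set of prior mass $e^{-MP}$, each $f$ satisfies either $\Pr_f(\mathcal T)\le e^{-MP}$, or both*

$$
\max_{j<k}\frac{|T_j(f)|}{(P_*\theta^j)^{1/2}}\le\delta_d\qquad\text{and}\qquad\Pr\nolimits_f(\mathcal T)\le e^{-P[\operatorname{err}(T_k(f))/2-\epsilon]}. \tag{20}
$$

*In the white-noise model, $\sum_{j<k}|T_j(f)-T_j(f^*)|^2$ may be added to $\operatorname{err}$.*

*Proof.* Write $x=(z,x_\perp)$. Let $q_f$ be the projection of $f$ onto the polynomials of degree at most $k$ in $z$, with coefficients depending on $x_\perp$. Its Hermite coefficients are $c_j(x_\perp)=\mathbb E_z\partial^jf/\sqrt{j!}$. Outside prior mass $e^{-MP}$, Lemma 4 gives

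$$
\|f-q_f\|\le\|\partial^{k+1}f\|\le C\theta^{1/2},\qquad\|c_j\|\le C(P_*\theta^j)^{1/2}. \tag{21}
$$

For $j=0$, use (10) and the bound $\|h_L\|=O_e(1)$ from Lemma 5. All estimates below are uniform over such $f$.

We will construct $\mathcal T$ so that either $\Pr_f(\mathcal T)\le e^{-MP}$, or there is a set $G$ of values of $x_\perp$, with $\gamma(G^c)=o(1)$, for which

$$
\Pr\nolimits_f(\mathcal T)\le e^{-P[\|p_f-g\|^2-\epsilon]/2},\qquad p_f=\mathbb E[q_f\mathbf 1_G\mid z]. \tag{22}
$$

This suffices. If $\Pr_f(\mathcal T)>e^{-MP}$, then (22) bounds $\|p_f\|$. By (21) and Cauchy–Schwarz, $T_j(f)-T_j(p_f)=o((P_*\theta^j)^{1/2})$ for $j\le k$. Both parts of (20) follow.

Fix a small $\epsilon'$. The polynomials of degree at most $k$, together with $g$, span a finite-dimensional space. Choose finitely many bounded, compactly supported functions $e(z)$ of unit norm such that $\max_e\langle e,w\rangle\ge(1-\epsilon')\|w\|$ on that space. For $\epsilon'$ small enough, (22) or the first alternative follows if we obtain, for each $e$,

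$$
-P^{-1}\log\Pr\nolimits_f(\mathcal T)\ge\min\big\{M+1,\ \tfrac12\langle e,p_f-g\rangle_+^2\big\}-\epsilon'. \tag{23}
$$

*White noise.* Take $G$ to be the whole space. Let $\mathcal T$ require that the observation minus $f^*$, paired with each $e$, be at most $P^{-1/4}$. Under $f$, this statistic is Gaussian with variance $1/P$ and mean $\langle e,p_f-g\rangle+o(1)$. This gives (23). Here $T_j(p_f)=T_j(f)$ for $j\le k$, so the last sentence of the lemma also follows.

*Regression.* Put $\Delta=f-f^*$ and $\tilde y=(y-f^*(x))/\sigma$. Given a fixed bounded statistic $\tau(z,\tilde y)$, accept if its sample mean is at most $\mathbb E_{f^*}\tau+P^{-1/4}/\sigma$. By Chebyshev's inequality, the test accepts under $f^*$ with probability tending to one. If $P^{-1/4}\le s\le\sigma(\mathbb E_f\tau-\mathbb E_{f^*}\tau)$, Bernstein's inequality gives

$$
\Pr\nolimits_f(\text{accept})\le\exp\left(-\frac{P\,(s-P^{-1/4})^2}{2\mathbb E_f\tau^2+2s\sup|\tau|/\sigma}\right). \tag{24}
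$$

Take a large constant $R$, and put $\lambda=R^{-3}$. Let $\mathcal T$ be the event that the tests accept for all the statistics

$$\mathbf 1\{|\tilde y|>1\},\qquad\mathbf 1\{|\tilde y|>R/2\},\qquad\tau_e=e(z)\cdot\sin(\lambda\tilde y)/\lambda ,$$

where the sine acts coordinatewise.

Shifting a standard Gaussian by $t$ raises the mean of the first statistic by at least $c\min(|t|^2,1)$. It never lowers the mean of the second, and raises it by at least $1/2$ when $|t|>R$. The second statistic equals its own square, and its mean under $f^*$ is at most $Ce^{-R^2/16}$. By (24), for large $R$ and $d$, we therefore have $\Pr_f(\mathcal T)\le e^{-MP}$ unless

$$
\mathbb E_x\min(|\Delta|^2/\sigma^2,1)\le C/\sigma,\qquad\gamma(|\Delta|>R\sigma)\le R^{-4}/\sigma. \tag{25}
$$

Here and below, $C$ does not depend on $R$. Assume (25).

Let $G=\{x_\perp:|(c_0,\dots,c_k)|\le C_0R\sigma\}$. By compactness of the unit sphere of polynomials, we can choose $C_0$ so that, outside $G$, $|q_f|>2R\sigma$ with conditional probability at least $1/2$. Also $\|\Delta-q_f\|\le C$, by (21). Hence

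$$\gamma(G^c)\le2R^{-4}/\sigma+C/\sigma^2\le3R^{-4}/\sigma$$

for large $d$. Now consider

$$\sigma\,\mathbb E_f\tau_e=e^{-\lambda^2/2}\,\mathbb E_x\Big[e(z)\cdot\frac\sigma\lambda\sin\frac{\lambda\Delta}\sigma\Big].$$

The contribution of $G^c$ is at most $C(\sigma/\lambda)\gamma(G^c)\le C/R$.

On $G$, for $z$ in the support of $e$, we have $|q_f|\le CR\sigma$. There, either $|\Delta|\le2CR\sigma$ or $|\Delta|\le2|\Delta-q_f|$. By (25), the integral of $|\Delta|^2$ over this region is at most $CR^2\sigma$. Since $|\sin t-t|\le t^2$, replacing the sine by its argument costs at most $C\lambda R^2=C/R$. Thus

$$\sigma\,\mathbb E_f\tau_e=e^{-\lambda^2/2}\big(\langle e,p_f-g\rangle+O(1/R)\big).$$

We have $\mathbb E_{f^*}\tau_e=0$, and (25) gives $\mathbb E_f\tau_e^2=\mathbb E_{f^*}\tau_e^2+o(1)\le1+o(1)$. Apply (24), with $s$ capped at $\sqrt{2(M+1)}$. For $R$ large enough, this proves (23). ∎

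### B.3 Proof of Theorem 2(a)–(c)

For a set $\mathcal A$ of weights, let $Z(\mathcal A)$ be its contribution to $Z$. Then

$$\mathbb E_{f^*}[\mathbf 1_{\mathcal T}Z(\mathcal A)]=\int_{\mathcal A}\Pr\nolimits_f(\mathcal T)\,d\Pi .$$

Take $\mathcal A=\{(\Sigma,T_k(f))\in\mathcal F\}$, with $\mathcal F$ closed, and apply Lemma 10. Where (20) holds, (16) makes $(\Sigma^\circ,T^\circ)$ arbitrarily close to $(\Sigma,T_k(f))$, outside prior mass $e^{-MP}$. We may also assume that $T_k(f)$ is bounded, since otherwise $\Pr_f(\mathcal T)\le e^{-MP}$.

By (15), $(\Sigma^\circ,T^\circ)$ satisfies the large deviation upper bound with good rate function $I$. Varadhan's upper bound therefore controls the integral by the infimum of $\mathcal L_\alpha$ over an arbitrarily small closed neighbourhood of $\mathcal F$. These infima converge to $\inf_{\mathcal F}\mathcal L_\alpha$, because the sublevel sets are compact. Taking $M$ large and $\epsilon$ small, Markov's inequality gives

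$$
\Pr\nolimits_{f^*}\big(Z(\mathcal A)\le e^{-cP_*}\big)\to1\qquad\text{for every }c<\inf_{\mathcal F}\mathcal L_\alpha. \tag{26}
$$

*(a)* Let $X=-P_*^{-1}\log Z-\Phi(\alpha)$. Taking $\mathcal F$ to be the whole space shows that the negative part of $X$ tends to zero in probability. That part is uniformly integrable, because $\mathbb E_{f^*}Z=1$. Lemma 9 gives $\limsup\mathbb E X\le0$. Hence $\mathbb E|X|\to0$.

*(b)* Let $\mathcal F$ be the complement of an open neighbourhood of the minimisers. Then $\inf_{\mathcal F}\mathcal L_\alpha>\Phi(\alpha)$, so (26) and (a) give $Z(\mathcal A)/Z\to0$ in probability.

For $j>k$, use (a), the identity $\mathbb E_{f^*}Z(\mathcal A)=\Pi(\mathcal A)$ and the last statement of Theorem 1. In the white-noise model, an error of $\delta$ in a lower-degree coefficient adds $\alpha\delta^2/2$ to the exponent in (26), by the last sentence of Lemma 10.

*(c)* In regression, $-\mathbb E_{f^*}\log Z$ is the sum of the expected excess log-losses of the successive predictions. So (c) follows from (a).

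In the white-noise model, realise all sample sizes through a cylindrical Brownian motion $\beta_t$, so that

$$Z_t=\int\exp\big(\beta_t(f-f^*)-t\|f-f^*\|^2/2\big)\,d\Pi .$$

If $\bar f_t$ is the posterior mean, then $dZ_t=Z_t\langle\bar f_t-f^*,d\beta_t\rangle$. The process $-\log Z_t$ is an integrable submartingale. Itô's formula and localisation give

$$-\mathbb E\log Z_P=\frac12\int_0^P\mathbb E\|\bar f_t-f^*\|^2\,dt .$$

Again (c) follows from (a). ∎

## C. Solving the limiting problem

*Proof of Theorem 2(d).* Let $(A,V)$ minimise the cost for a given $T$. For a symmetric matrix $X$, replacing $(A_{\ell+1},A_\ell)$ by $(A_{\ell+1}e^{-tX},e^{tX}A_\ell)$ leaves $T$ unchanged. Differentiating the cost at $t=0$ gives

$$A_{\ell+1}^{\top}A_{\ell+1}=A_\ell A_\ell^{\top}.$$

Put $B=A_1^{\top}A_1$. Induction gives $A_\ell A_\ell^{\top}\bar A_\ell=\bar A_\ell B$, and hence $S_{\ell+1}=S_\ell B$. So $S_\ell=B^\ell$. ∎

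*Proof of Corollary 3.* (a) Here $B$ is a scalar. For $|T|=t>0$, the cost is $\frac12(LB+t^2B^{-Lk})$. It is minimised at $B^{Lk+1}=kt^2$, with value

$$c(t)=\frac{Lk+1}{2k}\,(kt^2)^{1/(Lk+1)} .$$

The cost depends only on $|T|$ and increases with it. So a minimiser of (7) has $T=\chi T_*$ with $0\le\chi\le1$. Put $q=2/(Lk+1)<1$. We must minimise

$$c(t_*)\chi^q+\tfrac12\alpha t_*^2(1-\chi)^2 .$$

A positive $\chi$ does better than zero exactly when

$$\alpha>\frac{2c(t_*)\,\chi^{q-1}}{t_*^2(2-\chi)} .$$

The right side is smallest at $\chi=2(1-q)/(2-q)=\chi_c$, where it equals $\alpha_c$.

The positive stationary points solve $\alpha(\chi)=\alpha$. The function $\alpha(\chi)$ decreases on $(0,\chi_c/2)$ and increases to infinity on $(\chi_c/2,1)$. For $\alpha>\alpha_c$, the smaller root is a local maximum. The larger root lies in $(\chi_c,1)$ and is the minimiser.

(b) Now $T=\bar A_L^{\top}V\bar A_L$. The variation $(A_L,V)\mapsto(e^{tX}A_L,\,e^{-tX}Ve^{-tX})$ gives $A_LA_L^{\top}=2V^2$. The balancing relations also give $\bar A_L\bar A_L^{\top}=(A_LA_L^{\top})^L$. Therefore

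$$2T^2=\bar A_L^{\top}(A_LA_L^{\top})^{L+1}\bar A_L=B^{2L+1}.$$

This is the formula for $S_\ell$. The minimal cost is $\frac12(L+\frac12)\operatorname{Tr}B=\sum_ic(|\lambda_i(T)|)$, where the $\lambda_i$ are the ordered eigenvalues.

By Fan's trace inequality, $|T-T_*|^2\ge\sum_i(\lambda_i(T)-\lambda_i(T_*))^2$, with equality exactly when the two matrices have a common ordered eigenbasis. The problem thus separates into copies of (a), one for each nonzero eigenvalue of $T_*$, and zero eigenvalues remain zero. ∎
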